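# Optimal Data Replication for Decentralized AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for maximizing the Area Under the Precision-Recall Curve (AUPRC) optimize the mean of the devices' local average precisions. This mean can equal one while the average precision of the pooled data is nearly zero. We ask how many copies of each sample must be stored so that the two objectives agree within $\epsilon$ for *every* model. With $\kappa$ negatives per positive and $\tilde\Omega(1/\epsilon)$ positives per device, the answer is $\Theta(\log(e\kappa)/\epsilon)$. It does not depend on the number of devices, the data size, or the model class. We also find the leading constant: for large imbalance and many large shards, the smallest possible worst-case gap with $r$ copies is $(1+o(1))(1-\kappa^{-1/r})$. Independent shuffled partitions attain these bounds, and the lower bounds hold for all placements. For the sigmoid surrogate, the guarantee extends to gradients.

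## 1 Introduction

AUPRC is a standard target in imbalanced classification, and it is usually estimated by the average precision (AP). When the training set is spread over $K$ devices, AP is awkward to optimize, because the rank of a sample depends on the data of every device.

Gao, Duan, Zhang and Wu [3] let each device rank only its own samples. They maximize the mean of the $K$ local APs by gossiping model parameters. However, with disjoint shards this mean says little about the pooled AP. Suppose a model lists the shards one after another and puts the positives first within each shard. Every local AP is then one, while the pooled AP is at most $1/K+2/(2+\kappa)$, where $\kappa$ is the number of negatives per positive. A model class that can realize every ranking of the training set contains such a model, however the shards are drawn.

On a cluster, such as the one used in [3], the placement of the data can be chosen and the shards can overlap. This raises a question: *how much overlap makes the local objective a faithful substitute for the pooled AP?* Making every positive meet every negative on some device takes at least $\sqrt K$ copies per sample on average. We show that far fewer are enough. Table 1 compares the placements, and our contributions are as follows.

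- We prove that $r$ shuffled partitions give a gap of $\mathcal O(\log(e\kappa)/r)$, plus a shard-size term, simultaneously for all score vectors.
- We prove a lower bound for all placements. It matches the dependence on $r$ and $\kappa$, and asymptotically the leading constant.
- We show that maximizers and stationary points of the local objective transfer to the pooled objective. The optimizer is unchanged, and no scores are exchanged.

| Placement | Worst-case gap | Source |
|---|---|---|
| Disjoint shards ($r=1$) | $\Omega(1)$ | example above; cf. [7] |
| Independent subsampling | $\Omega(1/\sqrt r)$ in expectation | Remark 2 |
| Shuffled partitions | $\mathcal O\big(\log(e\kappa)/r+\log^4(em)/m\big)$ | Theorem 4.1 |
| Any placement | $\Omega\big(\min\{1,\log(e\kappa)/r+1/m\}\big)$ | Theorem 4.2 |

Table 1: The gap between the mean local AP and the pooled AP, with $r$ copies per sample on average and $m$ positives per device.

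## 2 Related Works

### 2.1 AUPRC Maximization

**Optimization.** The compositional form of smoothed AP is due to [6]. Decentralized methods for the mean of local objectives appear in [3, 11]. The federated method of [4] handles pairs that lie on different devices by exchanging prediction scores during training.

**Local and pooled AP.** The difference between averaging and pooling is discussed in [2, 12]. Ramzi et al. [7] call it the *decomposability gap*. They bound it for disjoint batches and reduce it with an additional calibration loss. To our knowledge, no earlier result makes this gap small for all rankings through the placement of the data.

### 2.2 Data Replication

**Repartitioning.** The closest work is that of Vogel et al. [10], who average local U-statistics over independent stratified partitions. Our placement is their scheme, with all partitions stored at once. They compute the variance for a fixed kernel and indicate an extension to classes of finite VC dimension. We treat a ratio of ranks, place no restriction on the model class, and prove optimality among all placements.

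**Extractors and dispersers.** A placement is a bipartite graph between samples and devices. Spreading every set of density $1/\kappa$ over the devices within total variation $\epsilon$ requires degree of order $\log\kappa/\epsilon^2$. Merely reaching a $1-\epsilon$ fraction of the devices requires order $\log\kappa/\epsilon$ [8]. Agrawal [1] shows that the smaller degree also suffices for Kullback–Leibler error $\epsilon$.

Our Lemma 5.1 is a version of Agrawal's existence result, and Step 2 of our lower bound adapts the disperser argument of [8]. The main new step is to show that the AP gap is of the order of the Kullback–Leibler error and not of its square root. That step combines Young's argument for Stieltjes integrals [13] with a stopping rule of Calderón–Zygmund type.

## 3 Preliminaries

### 3.1 Average Precision

Let $\mathcal D=\mathcal D_+\cup\mathcal D_-$ be a set of positive and negative samples, and let $s\in\mathbb R^{\mathcal D}$ be their scores. Define

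$$\mathrm{AP}(s;\mathcal D)=\frac1{|\mathcal D_+|}\sum_{i\in\mathcal D_+}\frac{\sum_{j\in\mathcal D_+}\ell(s_j-s_i)}{\sum_{j\in\mathcal D}\ell(s_j-s_i)} .$$

**Assumption 1.** *The function $\ell:\mathbb R\to[0,1]$ is nondecreasing, $\ell(0)\ge1/2$, and $\ell(u)\to0$ as $u\to-\infty$.*

The choice $\ell(u)=\mathbb I(u\ge0)$ gives the exact AP. The choice $\ell(u)=1/(1+e^{-\rho u})$, with any $\rho>0$, gives the sigmoid surrogate.

### 3.2 Problem Setup

Fix integers $m,r\ge1$ and $L\ge2$, and a ratio $\kappa\ge1$ such that $\kappa m$ is an integer. The data contain $M=Lm$ positives and $N=\kappa M$ negatives. There are $K=rL$ devices.

A *placement* is a list of subsets $\mathcal D^1,\dots,\mathcal D^K\subset\mathcal D$, each with $m$ positives and $\kappa m$ negatives. Thus each device stores a $1/L$ fraction of the data, and a sample has $r$ copies on average. Write

$$\mathrm{AP}(s)=\mathrm{AP}(s;\mathcal D),\qquad \overline{\mathrm{AP}}(s)=\frac1K\sum_{k=1}^K\mathrm{AP}(s;\mathcal D^k),\qquad \mathrm{Gap}=\sup_{s}\big|\overline{\mathrm{AP}}(s)-\mathrm{AP}(s)\big| .$$

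Up to sign, $\overline{\mathrm{AP}}$ is the objective (3.5) of [3]. We use the abbreviations

$$\Lambda=\frac{\log\kappa}{r},\qquad \lambda=\log(em),\qquad \delta=\frac1r+\frac{\lambda^4}{m},\qquad \eta=\sqrt{\delta(\delta+\Lambda)} .$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Replicated Placement for AUPRC Maximization

### 4.1 Shuffled Partitions

> **Algorithm 1** Shuffled partitions
>
> 1: **for** $i=1,\dots,r$, independently **do**
>
> 2: Split $\mathcal D_+$ uniformly at random into $L$ equal parts, and likewise $\mathcal D_-$.
>
> 3: For $l=1,\dots,L$, give the $l$-th part of each class to device $(i-1)L+l$.
>
> 4: **end for**

The placement uses only the labels and is drawn once, before training.

**Theorem 4.1.** *With probability at least $1-4e^{-K}$, Algorithm 1 gives a placement such that, for all $s$ and all $\ell$ satisfying Assumption 1,*

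$$\kappa^{-1/r}\big(1-\mathrm{AP}(s)\big)-C\eta\ \le\ 1-\overline{\mathrm{AP}}(s)\ \le\ 1-\mathrm{AP}(s)+C\eta . \tag{4.1}$$

*In particular,*

$$\mathrm{Gap}\le1-\kappa^{-1/r}+C\eta=\mathcal O\Big(\frac{\log(e\kappa)}r+\frac{\log^4(em)}m\Big).$$

### 4.2 Optimality

**Theorem 4.2.** *Under Assumption 1, every placement satisfies*

$$\mathrm{Gap}\ge c\min\Big\{1,\frac{\log(e\kappa)}r+\frac1m\Big\}, \tag{4.2}$$

$$\mathrm{Gap}\ge\Big(1-\frac CL-C\,\frac{\log\log(e^2\kappa)}{\log(e\kappa)}\Big)\big(1-\kappa^{-1/r}\big). \tag{4.3}$$

*Moreover, let $\Delta$ be either right-hand side. If $\Delta>1/m$, there are scores $s,s'$ with $\overline{\mathrm{AP}}(s)>\overline{\mathrm{AP}}(s')$ and $\mathrm{AP}(s)\le\mathrm{AP}(s')-\Delta+1/m$.*

The last statement shows that the gap can make the local objective select the worse of two models.

**Corollary 4.3.**

*(a) For $\epsilon$ below an absolute constant, $\mathrm{Gap}\le\epsilon$ requires $r\ge c\log(e\kappa)/\epsilon$ and $m\ge c/\epsilon$. It is attainable whenever $r\ge C\log(e\kappa)/\epsilon$ and $m\ge C\log^4(1/\epsilon)/\epsilon$.*

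*(b) As $\kappa,L\to\infty$, uniformly over $r$ and $m$ with $m\ge r\log^4(em)$,*

$$\min_{\text{placements}}\mathrm{Gap}=(1+o(1))\big(1-\kappa^{-1/r}\big).$$

*Proof.* Part (a) and the lower bound in (b) follow directly from the two theorems. In (b) we have $\delta\le2/r$, so $\eta\le C\Lambda/\sqrt{\log\kappa}$. Since $\Lambda\le(1+\Lambda)(1-e^{-\Lambda})$, this is $o(1-e^{-\Lambda})$ when $\Lambda\le(\log\kappa)^{1/4}$. For larger $\Lambda$, use $\mathrm{Gap}\le1$ and $1-e^{-\Lambda}\to1$. ∎

**Remark 1.** The bias in (4.1) is one-sided and multiplicative. Up to the error $C\eta$, the local loss never exceeds the pooled loss, and it understates it by at most the factor $\kappa^{1/r}$.

**Remark 2.** It matters that all samples have the same number of copies. Suppose each device draws its stratified subset uniformly and independently of the others. Then the expected gap is at least $c/\sqrt r$ (Section 5.2), so this scheme needs $\Omega(1/\epsilon^2)$ copies.

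### 4.3 Consequences for Decentralized Training

Let the scores $s(\theta)$ come from a model with parameter $\theta$. By (4.1), an $\epsilon$-maximizer of $\overline{\mathrm{AP}}(s(\theta))$ maximizes the pooled AP over the same model class to within $\epsilon+1-\kappa^{-1/r}+C\eta$. Nonconvex methods promise only stationary points, and these transfer too.

**Theorem 4.4.** *Let $\ell$ be the sigmoid with parameter $\rho$. Suppose that $\mathrm{Gap}\le\Delta\le1$ and $\|\nabla s_j(\theta)\|\le G$ for all $j$. Then*

$$\big\|\nabla_\theta\overline{\mathrm{AP}}(s(\theta))-\nabla_\theta\mathrm{AP}(s(\theta))\big\|\le2e\rho G\,\Delta\log(4/\Delta).$$

**Remark 3.** Fix $\rho G$, and choose $r$ of order $\log(e\kappa)\log(1/\epsilon)/\epsilon$ and $m$ of order at least $\log^5(1/\epsilon)/\epsilon$. Then every $\epsilon$-stationary point of the local objective is $2\epsilon$-stationary for the pooled objective, whichever method found it.

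## 5 Proofs

### 5.1 Proof of Theorem 4.1

Throughout, $\mathbb E$ denotes the average over a uniformly chosen device $k$. The *load* of a weight vector $w\in[0,1]^{\mathcal D_+}$ is $X=\sum_{j\in\mathcal D^k\cap\mathcal D_+}w_j$. Loads of negatives are defined in the same way. Every sample has exactly $r$ copies, so $\mathbb EX=\|w\|_1/L$.

Put $\mathrm{Ent}(X)=\mathbb E[X\log(X/\mathbb EX)]$ and $H(u,a)=(\sqrt u-\sqrt a)^2$. We use the elementary inequalities

$$\mathbb EH(X,\mathbb EX)\le\mathrm{Ent}(X),\qquad |u-a|\le2\sqrt{aH(u,a)}+H(u,a),\qquad u\le2a+2H(u,a). \tag{5.1}$$

Define

$$b(a)=\frac ar\log\frac{em}a+2\log\big(e(1+a)\big).$$

This function is concave on $[0,\infty)$ and increasing on $[0,m]$. The ratio $b(a)/a$ is decreasing on $(0,\infty)$.

We need four lemmas. Only the first uses the randomness of the placement.

**Lemma 5.1.** *With probability at least $1-4e^{-K}$, every load with mean $a$ has $\mathrm{Ent}\le b(a)$ if it is a load of positives, and $\mathrm{Ent}\le b(a)+\Lambda a$ if it is a load of negatives.*

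*Proof.* Fix a set $A$ of $La\ge1$ positives and one partition. Let $(u_1,\dots,u_L)$ be a possible vector of counts of $A$ in the parts. Give each of the $m$ slots of part $l$ the weight $u_l/a$, so that the mean weight is one.

The set $A$ occupies a uniformly random set of $La$ slots. By Maclaurin's inequality, the expected product of their weights is at most one. By Markov's inequality, these counts therefore occur with probability at most $\exp(-\sum_lu_l\log(u_l/a))$. Over the $r$ independent partitions, a given load $X$ occurs with probability at most $e^{-K\,\mathrm{Ent}(X)}$.

There are at most $\binom{La+L}{L}^r\le(e(1+a))^K$ possible loads, and at most $(em/a)^{La}$ sets $A$ of this size. Hence the probability that some set violates the bound is at most

$$\sum_{j\ge1}\big(e(1+j/L)\big)^{-K}\le e^{-K}\frac L{K-1}\le2e^{-K}.$$

For negatives there are at most $(e\kappa m/a)^{La}$ sets, which accounts for the term $\Lambda a$.

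Finally, every weight vector is a convex combination of indicators. The bounds extend to it because $\mathrm{Ent}$ is convex and $b$ is concave. ∎

From now on, fix a placement with this property. Let $\varphi(x,y)=y/(x+y)$, with $\varphi(0,0)=0$. The next lemma compares local and pooled precision at a single threshold.

**Lemma 5.2.** *Let $X$ and $Y$ be loads of positives and negatives, with means $x>0$ and $y$. Put $\gamma=b(x)/x$. Then*

$$e^{-\Lambda}\varphi(x,y)-C\sqrt{\gamma(\gamma+\Lambda)}\ \le\ \mathbb E\varphi(X,Y)\ \le\ \varphi(x,y)+C\sqrt{\gamma(\gamma+\Lambda)} .$$

*Proof.* We may assume $y>0$. Since $x\le m$, the monotonicity properties of $b$ give $b(y)\le\gamma(x+y)$. Write $H_X=H(X,x)$ and $H_Y=H(Y,y)$.

We first replace $X$ by its mean. We have

$$\varphi(X,Y)-\varphi(x,Y)=\frac{(x-X)Y}{(x+Y)^2}+\frac{(x-X)^2Y}{(x+Y)^2(X+Y)},$$

where both terms are read as zero when $Y=0$. The second term lies in $[0,2H_X/x]$, because $(x-X)^2\le2H_X(X+x)$ and $Y(X+x)\le(X+Y)(x+Y)$. Its mean is thus at most $2\gamma$.

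For the first term, let

$$U=\varphi(x,Y)-\varphi(x,y)=\frac{x(Y-y)}{(x+Y)(x+y)} .$$

Then $|U|\le1$ and $U^2\le2H_Y/(x+y)$, so $\mathbb EU^2\le2(\gamma+\Lambda)$. Since $Y/(x+Y)^2=\varphi(x,Y)(1-\varphi(x,Y))/x$, this factor differs from the constant $y/(x+y)^2$ by at most $|U|/x$. Using $\mathbb E(x-X)=0$ and (5.1), the mean of the first term is at most

$$\mathbb E\big[|X-x|\,|U|\big]/x\le2\sqrt{2\gamma(\gamma+\Lambda)}+\gamma$$

in absolute value.

It remains to estimate $\mathbb E\varphi(x,Y)$. By concavity it is at most $\varphi(x,y)$. For the lower bound, let $\mathbb E^*[\,\cdot\,]=\mathbb E[Y\,\cdot\,]/y$, which is a probability measure on $\{Y>0\}$. Two applications of Jensen's inequality give

$$\mathbb E\varphi(x,Y)=y\,\mathbb E^*\frac{y/Y}{y+xy/Y}\ \ge\ \frac{y\exp\big(\mathbb E^*\log(y/Y)\big)}{\mathbb E^*[y+xy/Y]}\ \ge\ \varphi(x,y)\,e^{-\mathrm{Ent}(Y)/y}.$$

Since $\mathrm{Ent}(Y)/y\le\Lambda+\gamma/\varphi(x,y)$, the right-hand side is at least $e^{-\Lambda}\varphi(x,y)-\gamma$. ∎

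Lemma 5.2 is not enough on its own, because each device evaluates precision only at its own positives. To control this correlation, we write AP as an integral along a path.

**The path.** Order the positives so that $s_1\ge\dots\ge s_M$. Start three weight vectors at zero, and change them in stages $i=1,\dots,M$ as follows.

1. Move the first two linearly to $(\ell(s_j-s_i))_{j\in\mathcal D_+}$ and $(\ell(s_j-s_i))_{j\in\mathcal D_-}$.
2. Keeping these fixed, raise the weight of positive $i$ in the third vector from $0$ to $1$.

Let $X,Y,Z$ be the three loads and $x,y,z$ their means. They are continuous and nondecreasing in time, and their increments are again loads. We have $x,z\le m$. Also $z\le2x$, because $\ell(0)\ge1/2$.

Put $\psi=\varphi(X,Y)-\varphi(x,y)$. Since $\mathbb EZ=z$,

$$\begin{aligned}m(1-\mathrm{AP})&=\int\varphi(x,y)\,dz,\\ m(1-\overline{\mathrm{AP}})&=\mathbb E\int\varphi(X,Y)\,dZ=\int\mathbb E\varphi(X,Y)\,dz+\mathbb E\int\psi\,d(Z-z).\end{aligned} \tag{5.2}$$

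For a function $f$ of time and an interval $I$, write $f(I)$ for its increment over $I$. The next lemma lets us replace $Y$, which can be as large as $\kappa m$, by a bounded quantity. Its proof uses the standard Hellinger calculation for hazard rates.

**Lemma 5.3.** *Let $t>0$, $\tilde Y=Y/(t+Y)$ and $\tilde y=y/(t+y)$. For every device and every finite partition of an initial time interval into intervals $I$,*

$$\sum_IH\big(\tilde Y(I),\tilde y(I)\big)\le4\sum_{I:\,y(I)>0}\frac{\tilde y(I)}{y(I)}\,H\big(Y(I),y(I)\big).$$

*Proof.* If $y(I)=0$ then $Y(I)=0$, and $I$ can be dropped. By scaling, take $t=1$. Only endpoint values matter, so we may assume that each $I$ has unit length and that $Y$ and $y$ are linear on it.

For $\xi>0$, put $p=\xi Y'e^{-\xi Y}$, $q=\xi y'e^{-\xi y}$ and $E=e^{-\xi(Y+y)/2}$. The AM–GM inequality at the final time gives

$$\int(p+q)\le2-2E_{\rm final}=\int\xi(Y'+y')E .$$

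Subtracting $2\int\sqrt{pq}=2\int\xi\sqrt{Y'y'}\,E$, we obtain

$$\int H(p,q)\le\int\xi H(Y',y')\,e^{-\xi y/2}.$$

Now integrate against $e^{-\xi}d\xi$. This turns $p$ into $\tilde Y'$ and $q$ into $\tilde y'$. Since $H$ is convex and homogeneous of degree one, the left-hand side of the lemma is at most $\int H(Y',y')(1+y/2)^{-2}$. Finally, $(1+y/2)^{-2}\le4(1+y)^{-2}$ and $\int_I(1+y)^{-2}=\tilde y(I)/y(I)$. ∎

**Blocks and cells.** For each $t=2^{-i}m\ge1$, with $i=0,1,\dots$, cut the time axis when $x+z$ first equals $t$. *Block $t$* runs from this cut to the next one in time, or to the end if $t=m$. On this block, $x\ge t/3$ and $x+z\le2t$. Set

$$V=(X/t,\ \tilde Y,\ Z/t),\qquad v=(x/t,\ \tilde y,\ z/t).$$

The sum $v_1+v_2+v_3$ increases by at most $2$ on the block. Bisect the block repeatedly, each time halving this increment. This gives $2^n$ *cells* of level $n$, and each satisfies $v_l(I)\le h_n:=2^{1-n}$ for $l=1,2,3$. The cells do not depend on the device.

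Let $\mathcal I_n$ consist of the cells of level $n$ together with the whole interval before the block. Define $H_l(I)=H(V_l(I),v_l(I))$, $H_*=H_1+H_2+H_3$, and

$$P_n=\sum_{I\in\mathcal I_n}(H_1+H_3)(I),\qquad Q_n=\sum_{I\in\mathcal I_n}H_*(I),\qquad W_n=\min\big\{h_nQ_n,\ \sqrt{h_nP_nQ_n}\big\}.$$

The quantity $P_n$ involves only positives, so its bound will not depend on $\kappa$.

**Lemma 5.4.** *For every device, every block and every integer $J\ge0$,*

$$\Big|\int_{\rm block}\psi\,d(V_3-v_3)\Big|\le C\Big(2^{-J}+\sum_{n=0}^JW_n\Big).$$

*Proof.* Write $\mu=V_3-v_3$. Suppose first that $P_0>1/12$. By $|\psi|\le1$ and (5.1), the left-hand side is at most $3+2P_0\le38P_0\le38W_0$.

Now suppose that $P_0\le1/12$. On the block we then have $V_1\ge(1/\sqrt3-1/\sqrt{12})^2=1/12$ and $V_1,V_3\le5$. In particular, $H_*(I)\le C$ for all cells. Moreover,

$$\psi=F(V_1,V_2)-F(v_1,v_2),\qquad F(a,g)=\frac g{g+a(1-g)},$$

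and $F$ has bounded first and second derivatives on $[1/12,5]\times[0,1]$.

By Cauchy–Schwarz, at each endpoint of a cell of level $n$,

$$\|V-v\|_1\le\sum_{l}\sum_{I\in\mathcal I_n}|V_l(I)-v_l(I)|\le C\sqrt{Q_n}.$$

For a cell $I$ of level $n$, write the increments of $F(V_1,V_2)$ and $F(v_1,v_2)$ as integrals of $\nabla F$ along straight segments, and subtract. With (5.1), this gives

$$|\psi(I)|\le C\big(\sqrt{h_nH_*(I)}+H_*(I)+h_n\sqrt{Q_n}\big). \tag{5.3}$$

By monotonicity, the oscillation of $\psi$ on $I$ satisfies

$$\mathrm{osc}_I\,\psi\le C\sum_{l=1,2}\big(V_l(I)+v_l(I)\big)\le C\big(h_n+H_*(I)\big). \tag{5.4}$$

*The stopping rule.* Starting from the block, split a cell $I$ of level $n$ exactly when $n<J$ and $V_3(I)\le4h_n$. Every cell of level $n$ in the resulting tree has $V_3(I)\le8h_n$. Hence

$$|\mu(I)|\le C\omega(I),\qquad\text{where }\ \omega(I)=\min\big\{h_n,\sqrt{h_nH_3(I)}\big\}.$$

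If $I\mapsto I^\circ$ is any injective map between cells of level $n$, then

$$\sum_I\omega(I)H_*(I^\circ)\le CW_n. \tag{5.5}$$

Indeed, $\omega\le h_n$ gives the bound $h_nQ_n$. The inequality $H_*\le C\sqrt{H_*}$ and Cauchy–Schwarz give the bound $C\sqrt{h_nP_nQ_n}$.

*The expansion.* Let $R(I)=\int_I(\psi-\psi_I)\,d\mu$, where $\psi_I$ is the value of $\psi$ at the left endpoint of $I$. If $I$ has left and right halves $I'$ and $I''$, then $R(I)=R(I')+R(I'')+\psi(I')\mu(I'')$. Therefore

$$\int_{\rm block}\psi\,d\mu=\psi_{\rm block}\,\mu({\rm block})+\sum_{I\text{ split}}\psi(I')\mu(I'')+\sum_{I\text{ leaf}}R(I).$$

The first term is at most $C\sqrt{Q_0P_0}\le CW_0$ in absolute value.

In the second term, consider the halves of level $n$ and apply (5.3). By Cauchy–Schwarz and $2^nh_n=2$, the first and third parts of (5.3) contribute at most $Ch_n\sqrt{P_nQ_n}$. This is at most $CW_n$, since $P_n\le Q_n$ and $h_n\le2$. The middle part contributes at most $CW_n$ by (5.5).

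In the third term, a leaf of level $n<J$ has $V_3(I)>4h_n$. So $H_3(I)\ge h_n$ and $\omega(I)=h_n$. By (5.4),

$$|R(I)|\le9h_n\,\mathrm{osc}_I\,\psi\le C\omega(I)H_*(I),$$

and (5.5) applies again. By the first inequality of (5.4), the leaves of level $J$ contribute at most $9h_J\sum_I\mathrm{osc}_I\,\psi\le Ch_J$. ∎

We now combine the lemmas.

*Proof of Theorem 4.1.* We first bound the last term of (5.2). Fix the block $t=2^{-i}m$, and put

$$\alpha_n=\frac{1+i+n}r,\qquad\beta_n=\frac{2^n\lambda}t .$$

For each $l$, the $2^n+1$ numbers $v_l(I)$, $I\in\mathcal I_n$, have sum at most $2$. Hence $\sum_Iv_l(I)\log(1/v_l(I))\le C(1+n)$, and so

$$\frac1t\sum_{I\in\mathcal I_n}b\big(tv_l(I)\big)\le C(\alpha_n+\beta_n).$$

Lemma 5.1 and (5.1) now give $\mathbb EP_n\le C(\alpha_n+\beta_n)$.

For the negatives, note that $y(I)\ge tv_2(I)$ and that $b(a)/a$ is decreasing. Lemmas 5.1 and 5.3 then give

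$$\mathbb E\sum_IH_2(I)\le4\sum_{I:\,y(I)>0}v_2(I)\Big(\frac{b(y(I))}{y(I)}+\Lambda\Big)\le\frac4t\sum_Ib\big(tv_2(I)\big)+4\Lambda .$$

Thus $\mathbb EQ_n\le C(\alpha_n+\beta_n+\Lambda)$.

If $\alpha_n+\Lambda\le\beta_n$, bound $W_n$ by the first entry of its minimum. Otherwise use the second entry and Cauchy–Schwarz. Since $h_n\beta_n=2\lambda/t$, in both cases

$$t\,\mathbb EW_n\le C\Big(\lambda+t\sqrt{h_n\alpha_n(\alpha_n+\Lambda)}+\sqrt{t\lambda(\alpha_n+\Lambda)}\Big).$$

Apply Lemma 5.4 with $J=\lceil\log_2t\rceil$, so that $1+i+n\le C\lambda$. Sum over $n$ and $i$, using

$$\alpha_n+\Lambda\le(1+i+n)\Big(\frac1r+\Lambda\Big),\qquad\sum_{i,n\ge0}2^{-i-n/2}(1+i+n)<\infty .$$

The time before the first cut has $z<2$, so it contributes at most $4$. Altogether,

$$\Big|\mathbb E\int\psi\,d(Z-z)\Big|\le C\Big(\lambda^3+m\sqrt{\tfrac1r\big(\tfrac1r+\Lambda\big)}+\lambda^2\sqrt{m\big(\tfrac1r+\Lambda\big)}\Big)\le Cm\eta .$$

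It remains to integrate Lemma 5.2 against $dz$. The range $z\le1$ causes an error of at most $1$. On the rest, $x\ge z/2$ gives

$$\int_1^m\gamma\,dz\le\int_1^m\frac{b(z/2)}{z/2}\,dz\le C\Big(\frac mr+\lambda^2\Big)\le Cm\delta .$$

By Cauchy–Schwarz, $\int_1^m\sqrt{\gamma(\gamma+\Lambda)}\,dz\le Cm\eta$. Substituting into (5.2) and dividing by $m$ proves (4.1). The bound on the gap follows from $1-e^{-\Lambda}\le\Lambda$ and $\eta\le\delta+\Lambda$. ∎

### 5.2 Proof of Theorem 4.2

Fix any placement, and let $d_j$ be the number of copies of negative $j$. For $B\subset\mathcal D_-$, give score $0$ to all positives and to $B$, and let the other scores tend to $-\infty$. Put $Y=|B\cap\mathcal D^k|$ and $y=|B|/L$. Then $\overline{\mathrm{AP}}\to\mathbb E[m/(m+Y)]$ and $\mathrm{AP}\to m/(m+y)$. So the gap is at least the difference of these limits, which equals

$$\Gamma(B)=\frac m{(m+y)^2}\Big(\frac1K\sum_{j\in B}(r-d_j)+\mathbb E\frac{(Y-y)^2}{m+Y}\Big). \tag{5.6}$$

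Let $\alpha N$ be the number of negatives with $d_j\le r$, and let $\tau=8\log(e\kappa)$. By enlarging $C$, it suffices to prove (4.3) when $\kappa>\tau^2$.

**Step 1: uneven replication.** Let $S=\sum_j(r-d_j)_+$. Among the $\alpha N$ negatives above, let $B$ contain the $\min\{M,\alpha N\}$ with the fewest copies. Then $y\le m$. Since $mK=rM$, (5.6) gives

$$\Gamma(B)\ge\frac S{4r\max\{M,\alpha N\}} . \tag{5.7}$$

The $d_j$ are integers with mean $r$, so $S=\sum_j(d_j-r)_+\ge(1-\alpha)N$. If $\alpha\le1/\tau$, it follows that $\Gamma(B)\ge\min\{\kappa,\tau\}/(8r)$. This is always at least $\log(e\kappa)/(8r)$. When $\kappa\ge\tau$, it is also at least $\Lambda\ge1-\kappa^{-1/r}$.

**Step 2: hiding negatives from some devices.** Suppose instead that $\alpha>1/\tau$. Choose $q\le K-r$ devices uniformly at random. A negative with at most $r$ copies misses all of them with probability at least

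$$\pi_q=\prod_{i=0}^{r-1}\Big(1-\frac q{K-i}\Big)\ge\Big(1-\frac q{K-r}\Big)^r .$$

Note that $\pi_1=1-1/L\ge1/2$. For some choice of devices, the set $B$ of negatives that have at most $r$ copies and miss all chosen devices has size at least $\alpha N\pi_q$. On the chosen devices $Y=0$, so (5.6) yields

$$\Gamma(B)\ge\frac qK\Big(\frac y{m+y}\Big)^2,\qquad\frac ym\ge\frac{\kappa\pi_q}\tau .$$

First take $u=1-(e\kappa)^{-1/(2r)}$ and $q=\max\{1,\lfloor(K-r)u\rfloor\}$. Then $q/K\ge u/4$ and $\pi_q\ge(e\kappa)^{-1/2}/2$, so $y/m\ge c$. Hence $\Gamma(B)\ge cu\ge c\min\{1,\log(e\kappa)/r\}$.

Next, when $\kappa>\tau^2$, take $u=1-(\tau^2/\kappa)^{1/r}$ and $q=\lfloor(K-r)u\rfloor$. Then $y/m\ge\tau$ and $q/K\ge(1-1/L)u-1/K$. By concavity of $a\mapsto1-e^{-a}$,

$$u\ge\Big(1-\frac{2\log\tau}{\log\kappa}\Big)\big(1-\kappa^{-1/r}\big).$$

Also $1-\kappa^{-1/r}\ge1/(2r)$, so $1/K\le(2/L)(1-\kappa^{-1/r})$. Together with Step 1, this proves (4.3).

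**Step 3: small shards.** Let $B$ be uniformly random of size $\lfloor M/2\rfloor$, so that $m/3\le y\le m/2$. On each device, $Y$ is hypergeometric with mean $y$ and variance at least $y/4$.

A convex function of a sum sampled without replacement has no larger mean than with replacement [5, Theorem 4]. So the fourth central moment of $Y$ is at most $y+3y^2\le2m^2$. Hölder's inequality gives $\mathbb E_B|Y-y|\ge c\sqrt m$, and Cauchy–Schwarz then gives $\mathbb E_B[(Y-y)^2/(m+Y)]\ge c$.

The first sum in (5.6) has mean zero, so some $B$ has $\Gamma(B)\ge c/m$. Together with Steps 1 and 2, this proves (4.2).

**Step 4: selecting the worse model.** Take $B$ with $\Gamma(B)\ge\Delta>1/m$, and let $a$ be its limiting local value. Let $n'$ be the least nonnegative integer with $M/(M+n')<a-1/(4m)$. Then $1\le n'\le|B|$. Consecutive values of this fraction differ by at most $1/(2m)$, so $M/(M+n')\ge a-3/(4m)$.

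For a uniformly random $B'$ of size $n'$, each count has variance at most its mean $y'=n'/L$. By (5.6), the mean of $\Gamma(B')$ is at most $y'/(m+y')^2\le1/(4m)$. Thus some $B'$ has local value below $a$, while its pooled value exceeds that of $B$ by at least $\Delta-3/(4m)$. Taking the remaining scores finite but sufficiently negative gives $s$ and $s'$. ∎

*Proof of Remark 2.* Here $d_j$ is binomial with mean $r$, variance at least $r/2$, and fourth central moment at most $4r^2$. By Hölder's inequality, the mean of $(r-d_j)_+$ is at least $c\sqrt r$. By (5.7), $\mathrm{Gap}\ge S/(4rN)$, and the right-hand side has mean at least $c/\sqrt r$. ∎

### 5.3 Proof of Theorem 4.4

Fix $s$ and a real direction $u$ with $\|u\|_\infty\le1$. Let $f(\zeta)=(\overline{\mathrm{AP}}-\mathrm{AP})(s+\zeta u)$.

On the strip $|\mathrm{Im}\,\zeta|\le1/(2\rho)$, each sigmoid has the form $1/(1+e^{-w})$ with $|\mathrm{Im}\,w|\le1$. It is therefore nonzero, with argument in $[-1,1]$. It follows that each precision ratio is analytic there, with modulus at most $1/\cos1<2$.

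So $|f|\le4$ on the strip, and $|f|\le\Delta$ on the real axis. Hadamard's three-lines theorem [9] says that, for a bounded analytic function on a strip, the supremum of its modulus along parallel lines is log-convex. Hence

$$|f(\zeta)|\le\Delta\,(4/\Delta)^{2\rho|\mathrm{Im}\,\zeta|}.$$

On the circle $|\zeta|=1/(2\rho\log(4/\Delta))$, this is at most $e\Delta$. Cauchy's estimate gives $|f'(0)|\le2e\rho\Delta\log(4/\Delta)$. Since $u$ was arbitrary, the same bound holds for $\|\nabla_s(\overline{\mathrm{AP}}-\mathrm{AP})\|_1$. The chain rule completes the proof. ∎

## 6 Conclusion

We determined how much replication makes the mean of local APs approximate the pooled AP for every model. Accuracy $\epsilon$ takes $\Theta(\log(e\kappa)/\epsilon)$ copies per sample, and the optimal gap with $r$ copies is asymptotically $1-\kappa^{-1/r}$.

The required shard size is determined only up to a factor of $\log^4(1/\epsilon)$, and we have not optimized the constants in the error terms. The results are worst-case guarantees on the training data, and they apply when samples may be copied between devices.
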